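# Distributed Linear Quadratic Tracking for Leader-Follower Multi-Agent Systems: A Direct Proof of Suboptimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the main theorem of Jiao, Trentelman and Camlibel (2019) on suboptimal distributed linear quadratic tracking. The setting has one autonomous leader and identical stabilizable linear followers on a connected undirected graph, with at least one follower observing the leader. For each coupling gain $c$ in an explicit interval, the theorem states that a certain Riccati inequality is solvable. It also states that every sufficiently small positive definite solution gives tracking consensus, with cost below a prescribed tolerance on a prescribed ball of initial errors. We observe that the two cases of the theorem are a single inequality, with coefficient $\|I-c\Gamma\|^2-1$, where $\Gamma$ is the Laplacian matrix plus the diagonal matrix of leader weights. One completed square then proves solvability, and a second proves both consensus and the cost bound. The network is never decomposed into subsystems, and no theory of Riccati equations is used. We also correct a misprinted subscript in the original statement, and show by an example that the correction is necessary.

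*Keywords:* distributed control, leader-follower systems, linear quadratic control, tracking consensus, guaranteed cost.

## 1. Introduction

In distributed control of a multi-agent system, each agent computes its input from information supplied by its neighbors. In a leader-follower system the goal is for all followers to track a leader that only some of them observe (Hong et al. (2006), Ni and Cheng (2010)). Minimizing a quadratic cost over such control laws is a non-convex problem. One therefore looks for control laws whose cost is guaranteed to stay below a given tolerance.

For leaderless systems, Jiao et al. (2020) obtained such control laws from one Riccati inequality of the size of a single agent. Their argument diagonalizes the Laplacian matrix and bounds the cost of each resulting subsystem.

For leader-follower systems, Cheng and Ugrinovskii (2013, 2015) studied the control law and cost considered below, allowing also uncertain coupling between the agents. In their 2013 paper, a guaranteed cost is derived after a diagonalizing change of coordinates, assuming a positive definite state weight and feasibility of linear matrix inequalities. The version with a single inequality uses one particular coupling gain. Later, Jiao et al. (2019, Theorem 6) treated the uncoupled problem for a whole interval of coupling gains and a positive semidefinite state weight, and asserted that their Riccati inequality is always solvable. Their proof is the only one of that full statement known to us. It passes through a decomposition into subsystems, a Lyapunov characterization of quadratic cost, and two further lemmas.

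In the present paper we prove this theorem directly, under its original assumptions and with one misprint corrected. The proof is organized around the number $\rho=\|I-c\Gamma\|$, where $c$ is the coupling gain and $\Gamma$ is the graph matrix defined in Section 2. The admissible gains are exactly those for which $\rho<1$, and in both cases of the theorem the coefficient of the Riccati inequality equals $\rho^2-1$. The matrix $I-c\Gamma$ appears on completing a square in the closed-loop system, so a single estimate suffices for the whole network.

Our contribution is this proof, and its ingredients are classical. The Lyapunov function is the usual one in leader-follower control and is also that of Cheng and Ugrinovskii (2013). Bounding a cost by integrating a Lyapunov inequality is the guaranteed cost method of Chang and Peng (1972). Our solution of the Riccati inequality is one step of the iteration of Kleinman (1968). Norms of the type $\|I-c\Gamma\|$ are familiar from discrete-time consensus (Xiao and Boyd (2004)), where they also enter modified Riccati inequalities through a factor $1-\rho^2$ (You and Xie (2011)). For guaranteed cost control under multiplicative gain errors, a related viewpoint, see Yang et al. (2000).

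The paper is organized as follows. Section 2 collects two elementary facts, and Section 3 states the tracking problem. The proof is in Section 4. Section 5 contains an example, and Section 6 gives our conclusions.

### Notation

The identity matrix of size $n$ is $I_n$, and $\mathbf 1_N\in\mathbb R^N$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $B(r)$ for the closed ball of radius $r$ about the origin. For symmetric matrices, $X\le Y$ (respectively $X<Y$) means that $Y-X$ is positive semidefinite (respectively definite). A Kronecker product of positive semidefinite matrices is positive semidefinite, because $C^\top C\otimes D^\top D=(C\otimes D)^\top(C\otimes D)$. Hence $X\le Y$ and $Z\ge0$ imply $X\otimes Z\le Y\otimes Z$.

## 2. Preliminaries

### 2.1 Graph Theory

Let $\mathcal G$ be a simple undirected graph on $\{1,\dots,N\}$, with adjacency matrix $[a_{ij}]$ and Laplacian matrix $L=\operatorname{diag}(\sum_j a_{1j},\dots,\sum_j a_{Nj})-[a_{ij}]$. Given $g_1,\dots,g_N\ge0$, put

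$$\Gamma=L+\operatorname{diag}(g_1,\dots,g_N).$$

Let $Z\in\mathbb R^{n\times n}$ be symmetric and let $e=(e_1^\top,\dots,e_N^\top)^\top$ with $e_i\in\mathbb R^n$. Expanding the right-hand side below and using $a_{ij}=a_{ji}$ gives

$$e^\top(\Gamma\otimes Z)e=\frac12\sum_{i,j=1}^N a_{ij}(e_i-e_j)^\top Z(e_i-e_j)+\sum_{i=1}^N g_i\,e_i^\top Ze_i. \tag{1}$$

The next fact is well known (Hong et al. (2006)).

**Lemma 1.** *If $\mathcal G$ is connected and some $g_i$ is positive, then $\Gamma>0$.*

**Proof.** Take $n=1$ and $Z=1$ in (1). All terms are nonnegative. If they all vanish, then the $e_i$ are equal by connectedness, and one of them is zero. $\square$

### 2.2 Linear Autonomous Systems

If $\bar A$ is Hurwitz and $M>0$, then

$$P=\int_0^\infty \exp(\bar A^\top t)\,M\exp(\bar At)\,dt \tag{2}$$

is positive definite. Integrating the derivative of the integrand shows that $\bar A^\top P+P\bar A=-M$.

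## 3. Problem Formulation

We work in the setting of Jiao et al. (2019). The leader and the $N$ followers obey

$$\dot x_r=Ax_r,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N, \tag{3}$$

with states in $\mathbb R^n$, inputs in $\mathbb R^m$, and initial states $x_{r0}$ and $x_{i0}$. The pair $(A,B)$ is stabilizable, that is, $A+BF$ is Hurwitz for some $F$. The weight $g_i\ge 0$ is positive when follower $i$ observes the leader.

**Assumption 1.** At least one $g_i$ is positive.

**Assumption 2.** The communication graph $\mathcal G$ of the followers is simple, undirected and connected.

By Lemma 1, the eigenvalues of $\Gamma$ satisfy $0<\lambda_1\le\dots\le\lambda_N$. The admissible control laws are

$$u_i=K\sum_{j=1}^N a_{ij}(x_i-x_j)+Kg_i(x_i-x_r), \tag{4}$$

with a common gain $K\in\mathbb R^{m\times n}$. For given weights $Q\ge0$ and $R>0$, the cost is $J(K)=\int_0^\infty\ell\,dt$, where

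$$\ell=\frac12\sum_{i,j=1}^N a_{ij}(x_i-x_j)^\top Q(x_i-x_j)+\sum_{i=1}^N g_i(x_i-x_r)^\top Q(x_i-x_r)+\sum_{i=1}^N u_i^\top Ru_i\ \ge0. \tag{5}$$

**Definition 2.** The control law (4) achieves *tracking consensus* if, from any initial states, each error $e_i=x_i-x_r$ tends to zero as $t\to\infty$.

Stack the errors into a vector $e$, with initial value $e_0=x_0-\mathbf 1_N\otimes x_{r0}$, where $x_0$ stacks the $x_{i0}$. Then (4) reads $u=(\Gamma\otimes K)e$, and by (1),

$$\dot e=(I_N\otimes A+\Gamma\otimes BK)e,\qquad \ell=e^\top(\Gamma\otimes Q+\Gamma^2\otimes K^\top RK)e. \tag{6}$$

**Problem 1.** Given $r>0$ and $\gamma>0$, find $K$ such that (4) achieves tracking consensus and $J(K)<\gamma$ whenever $e_0\in B(r)$.

## 4. Suboptimal Control Design for Leader-Follower Multi-Agent Systems

In this section, we first construct a solution of the Riccati inequality and then prove the theorem. For $\mu>0$ and symmetric $P$, write

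$$\Phi_\mu(P)=A^\top P+PA-\mu PBR^{-1}B^\top P+\lambda_NQ.$$

**Lemma 3.** *Let $(A,B)$ be stabilizable, $Q\ge0$ and $R>0$. For every $\mu>0$ there exists $P>0$ with $\Phi_\mu(P)<0$.*

**Proof.** Choose $F$ such that $\bar A=A+BF$ is Hurwitz, and define $P$ by (2) with $M=I_n+\lambda_NQ+\mu^{-1}F^\top RF$. Then $A^\top P+PA=-M-F^\top B^\top P-PBF$, and hence

$$\Phi_\mu(P)=-I_n-\mu^{-1}(F+\mu R^{-1}B^\top P)^\top R\,(F+\mu R^{-1}B^\top P)<0.\qquad\square$$

The following is Theorem 6 of Jiao et al. (2019), together with the cost bound that underlies their Lemma 5.

**Theorem 4.** *Consider the system (3) with running cost (5), where $(A,B)$ is stabilizable, $Q\ge0$, $R>0$, and Assumptions 1 and 2 hold. Let $r>0$, $\gamma>0$ and $0<c<2/\lambda_N$. Put*

*(a) $\lambda_*=\lambda_N$ if $\frac{2}{\lambda_1+\lambda_N}\le c<\frac2{\lambda_N}$;*

*(b) $\lambda_*=\lambda_1$ if $0<c<\frac{2}{\lambda_1+\lambda_N}$.*

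*Then there exists $P>0$ satisfying*

$$A^\top P+PA+(c^2\lambda_*^2-2c\lambda_*)PBR^{-1}B^\top P+\lambda_NQ<0. \tag{7}$$

*For every such $P$, the control law (4) with $K=-cR^{-1}B^\top P$ achieves tracking consensus, and for all initial states*

$$J(K)\le e_0^\top(I_N\otimes P)e_0. \tag{8}$$

*If in addition $P<\frac{\gamma}{r^2}I_n$, then $J(K)<\gamma$ whenever $x_0-\mathbf 1_N\otimes x_{r0}\in B(r)$.*

**Proof.** The eigenvalues of the symmetric matrix $I_N-c\Gamma$ lie in $[1-c\lambda_N,\,1-c\lambda_1]\subset(-1,1)$. Thus

$$(I_N-c\Gamma)^2\le\rho^2I_N,\qquad\text{where }\ \rho:=\max\{c\lambda_N-1,\ 1-c\lambda_1\}\in[0,1). \tag{9}$$

The first entry attains the maximum exactly when $c(\lambda_1+\lambda_N)\ge2$, so $\rho^2=(1-c\lambda_*)^2$ in both cases. Therefore (7) says that $\Phi_\mu(P)<0$ with $\mu=1-\rho^2>0$, and Lemma 3 provides a solution.

Now let $P>0$ be any solution, and choose $\alpha>0$ with $\Phi_\mu(P)\le-\alpha P$. Put $S=PBR^{-1}B^\top P\ge0$ and $V=e^\top(I_N\otimes P)e$. Since $PBK=-cS$ and $K^\top RK=c^2S$, it follows from (6) that

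$$
\begin{aligned}
\dot V+\ell&=e^\top\Big[I_N\otimes(A^\top P+PA)+\big((I_N-c\Gamma)^2-I_N\big)\otimes S+\Gamma\otimes Q\Big]e\\
&\le e^\top\big(I_N\otimes\Phi_\mu(P)\big)e\ \le\ -\alpha V,
\end{aligned} \tag{10}
$$

where the first inequality uses (9) and $\Gamma\le\lambda_NI_N$.

As $\ell\ge0$, (10) gives $V(t)\le\exp(-\alpha t)V(0)$, so $e(t)\to0$. As $V\ge0$, integrating (10) gives $\int_0^T\ell\,dt\le V(0)$ for every $T>0$, which proves (8). Finally, if $P<\frac\gamma{r^2}I_n$ and $\|e_0\|\le r$, then $V(0)\le\|P\|r^2<\gamma$. $\square$

**Remark 5.** In case (b), inequality (33) of Jiao et al. (2019) is printed with the coefficient $c^2\lambda_1^2-2c\lambda_2$. The corresponding inequality (26) in their Lemma 5, from which their theorem is deduced, has $c^2\lambda_1^2-2c\lambda_1$, as in (7). The latter is the intended coefficient. Section 5 shows that the statement is false with the former.

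**Remark 6.** The original proof splits the network into $N$ subsystems and divides the tolerance $\gamma$ among them. It applies a Lyapunov characterization of the cost to each subsystem (Theorem 2 and Lemma 4 there), and then compares $N$ Riccati inequalities with a single one (Lemma 5 there). All of these steps are replaced by (9) and (10), which cover both cases at once. Solvability of (7) is stated without proof in that lemma and is linked to an algebraic Riccati equation in a later remark. Here it follows from the explicit integral (2).

**Remark 7.** Apart from symmetry, the proof uses only the bounds $\lambda_1I_N\le\Gamma\le\lambda_NI_N$. Suppose that the weights $a_{ij}=a_{ji}\ge0$ and $g_i\ge0$ in (4) and (5) are piecewise continuous functions of time. Suppose also that $\underline\lambda I_N\le\Gamma(t)\le\overline\lambda I_N$ for all $t$, with constants $0<\underline\lambda\le\overline\lambda$. Then Theorem 4 holds with $\underline\lambda,\overline\lambda$ in place of $\lambda_1,\lambda_N$. The proof is the same, with (10) holding for almost all $t$. For fixed leaderless networks, such eigenvalue bounds were already used by Jiao et al. (2020).

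## 5. Numerical Example

In this section, we work out an example that can be checked by hand. Take two followers joined by an edge, with $g_1=g_2=1$ and scalar data $A=B=Q=R=1$. Then

$$\Gamma=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad\lambda_1=1,\qquad\lambda_2=3,$$

with eigenvectors $(1,1)^\top$ and $(1,-1)^\top$.

First let $c=\frac12$, so that $\rho=\frac12$. Inequality (7) becomes $2P-\frac34P^2+3<0$, which holds for $P=4$. Thus $K=-2$, and Theorem 4 guarantees $J(K)\le4\|e_0\|^2$. Indeed, the closed-loop eigenvalues are $-1$ and $-5$, and the exact costs along the two eigenvectors are $\frac52\|e_0\|^2$ and $\frac{39}{10}\|e_0\|^2$.

Next let $c=\frac14$, which falls under case (b), and let $r=1$ and $\gamma=4$. The misprinted coefficient of Remark 5 equals $-\frac{23}{16}$. The value $P=3$ satisfies both $P<\gamma/r^2$ and the misprinted inequality, since

$$2P-\tfrac{23}{16}P^2+3=-\tfrac{63}{16}<0.$$

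However, it gives $K=-\frac34$. If $e_1(0)=e_2(0)\ne0$, then $e_i(t)=\exp(t/4)\,e_i(0)$, and tracking consensus fails. The correct inequality (7) reads $2P-\frac7{16}P^2+3<0$ and excludes $P=3$.

## 6. Conclusion

In this paper, we have reproved the suboptimal tracking theorem of Jiao et al. (2019) for identical stabilizable followers on a connected undirected graph, at least one of which observes the leader. Both of its Riccati inequalities have the coefficient $\|I_N-c\Gamma\|^2-1$. Their solvability follows from one Lyapunov integral, and consensus and the cost bound follow from the single estimate (10).
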